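# The Price of Decoupling: Sharp Limits of Adaptive Scaling after Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

DGA-Muon computes row-wise scaling factors from raw gradients and applies them after orthogonalization. Its authors leave open when this provably improves on Muon. We study how much any such design can achieve on row-separable quadratics with Gaussian noise of row-dependent size, under exact orthogonalization and as the number of steps $T$ grows. Our lower bounds cover every optimizer whose average excess loss vanishes and which sees an $m\times n$ gradient, $m\le n$, only through the polar factor, the row energies and the row alignments. Without momentum, we find the exact constant in the best possible $1/T$ excess loss. In the worst case it is exactly $n/(n-m+1)$ times the constant attainable from full gradients, which is a factor of $n$ on square matrices. Plain Muon with decaying steps, projection and averaging is already within a factor $1+\pi/(2(n-m+1))$ of the best member of this momentum-free class. With any fixed momentum $\beta$ and $m\ge5$, the worst-case factor is still at least $(1-\beta)n/(27(n-m+1))$. In contrast, dividing the rows by their noise levels before orthogonalizing achieves a factor below $2$ on every problem in the model.

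## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. Many variants add a diagonal scaling, and they disagree about where it belongs. NorMuon (Li et al., 2025) and Muon+ (Zhang et al., 2026) scale after orthogonalizing, whereas Variance-Adaptive Muon (Li, Fan and Li, 2026) and MuonEq (Chang et al., 2026) scale before. Zhang and Yu (2026) observe that NorMuon's factors become uniform on square and wide matrices under exact orthogonalization. Their optimizer, DGA-Muon, takes the factors from raw gradients and applies them to the orthonormal side of the polar factor. They prove a stationarity bound and ask when this decoupled scaling provably beats Muon.

Existing lower bounds do not address this design. Zhang and Lin (2026) show that NorMuon can be $m$ times slower than Muon, but their bound concerns one update rule. Du and Su (2026) bound a class of span-preserving methods that also contains gradient descent. Closest to our work, Xie (2026) compares the fluctuations of Muon and SGD near a noisy optimum. For isotropic Gaussian noise and no momentum, the ratio is $\pi/2$ for scalars and tends to $9\pi^2/64$ for large square matrices. That paper also treats momentum and gives a covariance decomposition for general Gaussian noise, with loss comparisons proved for a surrogate of Muon. Chen et al. (2026) and Paquette et al. (2026) analyze Muon in particular models of structured noise.

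In this work, we bound all decoupled designs at once. We use the setting that row-wise adaptivity is meant for: a quadratic in which each row has its own curvature and its own Gaussian noise level. The optimizer may process exact polar factors and row statistics in any way, provided that its average excess loss tends to zero. Its *price* is its asymptotic excess loss divided by the best loss attainable from full gradients. Since both are measured at the scale $1/T$, the price is also a ratio of sample sizes.

Without momentum, we compute the smallest price on every such problem and give a geometry-aligned scaling that attains it (Theorem 1). The worst case is exactly $n/(n-m+1)$. On square matrices whose curvature is proportional to the noise variance, it is exactly the harmonic number $H_n$. If the noise levels differ by at most a factor $\kappa$, the worst case has order $\min\{n/(n-m+1),\ \kappa^2/\log^2(e\kappa)\}$. No scaling in the class improves on projected, averaged Muon by more than a factor $1+\pi/(2(n-m+1))$.

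The mechanism is that the polar factor favors the noisiest rows. Each row of the update must be orthogonal to all the others, so a quiet row is confined to the roughly $n-m+1$ directions that the noisy rows leave free. A later scaling can change the length of that row but cannot restore the missing directions. Fixed momentum does not remove the obstruction: for $m\ge5$, at least a $(1-\beta)/27$ fraction of the worst-case price remains (Theorem 2). Equalizing the noise levels before orthogonalization brings the price below $2$.

The exact constants come from the log-concavity of the square root of a Wishart matrix, combined with an inequality of Brascamp and Lieb (1976). We turn information bounds into loss bounds by the van Trees method (Gill and Levit, 1995), as Barnes, Han and Özgür (2020) do for quantized samples. The matching algorithm uses the averaging argument of Polyak and Juditsky (1992).

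## 2 Preliminaries: DGA-Muon and Decoupled Optimizers

Throughout, $m\le n$ and $k=n-m+1$. DGA-Muon handles tall matrices by exchanging rows and columns, and our results transfer in the same way. We write $W_i\in\mathbb R^n$ for row $i$ of $W$, viewed as a column vector, and $\|\xi\|_{L^2}^2=\mathbb E\|\xi\|^2$.

**DGA-Muon.** Starting from $M_0=0$, let
$$M_t=\beta M_{t-1}+(1-\beta)G_t=P_tO_t,\qquad P_t=(M_tM_t^\top)^{1/2},$$
where $\beta\in[0,1)$ and $O_t$ is the polar factor. The update is $W_{t+1}=W_t-\eta_t\operatorname{Diag}(s_t)O_t$. The vector $s_t$ is a stabilized and clipped inverse square root of a moving average of the row energies $\operatorname{diag}(G_tG_t^\top)$.

**The problem.** Fix curvatures $h_i>0$ and noise levels $A=\operatorname{Diag}(a_1,\dots,a_m)\succ0$. We consider
$$f(W)=\frac12\sum_i h_i\|W_i-W_i^\star\|^2,\qquad G_t=\nabla f(W_t)+AZ_t=A(X_t+Z_t).\tag{1}$$
The $Z_t$ are independent standard Gaussian matrices, and $X_{t,i}=h_i(W_{t,i}-W^\star_i)/a_i$. The unknown $W^\star$ lies in $\mathcal W=\{W:\max_i\|W_i\|\le1\}$.

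With full gradients, averaging $W_{t,i}-G_{t,i}/h_i$ over $t\le T$ gives expected loss $V/T$, where $V=\frac n2\sum_i a_i^2/h_i$. Section 5 confirms that this is asymptotically optimal. The share of row $i$ in this loss is $w_i=na_i^2/(2h_iV)$. For an optimizer with output $\widehat W_T$, we define
$$\operatorname{price}=\liminf_{T\to\infty}\ \frac TV\sup_{W^\star\in\mathcal W}\mathbb E f(\widehat W_T).$$

**Decoupled optimizers.** An optimizer is *decoupled* if its iterates and output are measurable functions of internal randomness and of the past observations
$$Y_t=\big(O_t,\ \operatorname{diag}(G_tG_t^\top),\ \operatorname{diag}(P_t)\big).$$
The last entry lists the row alignments $P_{t,ii}=\langle M_{t,i},O_{t,i}\rangle$. The optimizer may know $h$, $A$ and $T$. With exact orthogonalization and the momentum above, this class contains Muon, NorMuon, Muon+ and DGA-Muon, with any schedule, clipping, weight decay or averaging.

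## 3 On the Information Kept by Orthogonalization

In this section, we measure what the observations retain at the optimum. We take $G_t=AZ_t$ and draw $M_0$ from the stationary law of the momentum. For a block of $B$ steps, define
$$\mathcal Y=(\beta M_0,Y_1,\dots,Y_B,\beta M_B),\qquad
\rho_i^{\beta,B}=\frac1{nB}\Big\|\mathbb E\Big[\sum_{t=1}^BZ_{t,i}\,\Big|\,\mathcal Y\Big]\Big\|_{L^2}^2\le1.\tag{2}$$
The sum in (2) is proportional to the score for $W_i^\star$, so $\rho_i^{\beta,B}$ plays the role of a retained fraction of Fisher information. Revealing the two endpoints will let us treat successive blocks separately.

### 3.1 The Momentum-Free Case

Let $\beta=0$ and $B=1$, and write $\rho_i=\rho_i^{0,1}$ and $G=PO$. By rotation invariance, $O$ is uniformly distributed and independent of $P$. Conjugating $P$ by a diagonal sign matrix preserves its law, as well as $\operatorname{diag}(P)$ and $\operatorname{diag}(P^2)$. The off-diagonal entries of $P$ therefore have conditional mean zero given $\mathcal Y$. Since $G_i=\sum_jP_{ij}O_j$, we obtain
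$$\mathbb E[G_i\mid\mathcal Y]=P_{ii}O_i,\qquad \rho_i=\frac{\mathbb EP_{ii}^2}{na_i^2}.\tag{3}$$

The matrix $S=P^2$ has the Wishart density, proportional to $(\det S)^{(n-m-1)/2}e^{-\operatorname{tr}(A^{-2}S)/2}$. If $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $P$, the map $P\mapsto P^2$ has Jacobian $\prod_{i\le j}(\lambda_i+\lambda_j)$. Hence the density of $P$ is proportional to
$$\mathbf 1_{P\succ0}\,(\det P)^{n-m}\prod_{i<j}(\lambda_i+\lambda_j)\cdot
\exp\Big(-\frac12\sum_i\frac{P_{ii}^2}{a_i^2}-\frac12\sum_{i<j}\big(a_i^{-2}+a_j^{-2}\big)P_{ij}^2\Big).$$
The product over $i<j$ is the determinant of the operator $\Omega\mapsto P\Omega+\Omega P$ on skew-symmetric matrices. This operator is positive definite and linear in $P$. As $\log\det$ is concave, the whole factor in front of the exponential is log-concave.

Brascamp and Lieb (1976, Theorem 5.1) show that multiplying a Gaussian density by a log-concave function and renormalizing does not increase the variance of any linear functional. Consequently,
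$$\operatorname{Var}(P_{ii})\le a_i^2,\qquad \mathbb EP_{ij}^2\le\frac{a_i^2a_j^2}{a_i^2+a_j^2}\quad(j\ne i).$$
Subtracting the off-diagonal terms from $\sum_j\mathbb EP_{ij}^2=\mathbb E\|G_i\|^2=na_i^2$ gives the following lemma.

**Lemma 1 (Retained Information).** *For all noise levels and every row $i$,*
$$n\rho_i\ \ge\ k+\sum_{j\ne i}\frac{a_i^2}{a_i^2+a_j^2}.$$

### 3.2 Unequal Noise Levels

We now show that Lemma 1 becomes sharp when the noise levels separate. Fix $i$, and put
$$g=G_i/a_i,\qquad\Gamma=a_i^{-2}\sum_{j\ne i}G_jG_j^\top,\qquad q(\theta)=g^\top(\Gamma+\theta^2I)^{-1}g.$$
Every full-rank $G$ has polar factor $\frac2\pi\int_0^\infty G(G^\top G+\theta^2I)^{-1}d\theta$. Applying this to $G/a_i$ and using the Sherman–Morrison formula gives
$$O_i=\frac2\pi\int_0^\infty\frac{(\Gamma+\theta^2I)^{-1}g}{1+q(\theta)}\,d\theta,\qquad
\frac{P_{ii}}{a_i}=\frac2\pi\int_0^\infty\frac{q(\theta)}{1+q(\theta)}\,d\theta.\tag{4}$$
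Let $\chi$ be the length of the projection of $g$ onto the $k$-dimensional kernel of $\Gamma$. Then $q\ge\chi^2/\theta^2$, so $P_{ii}/a_i\ge\chi$. Comparing $\ell_1$ and $\ell_2$ norms gives $\mathbb E\chi\ge\sqrt{2k/\pi}$. Together with $\operatorname{Var}(P_{ii})\le a_i^2$, this yields
$$\rho_i\le\Big(1+\frac\pi{2k}\Big)\bar\rho_i,\qquad\text{where }\ \bar\rho_i=\frac{(\mathbb EP_{ii})^2}{na_i^2}.\tag{5}$$

We also need a standard resolvent identity. For a standard Gaussian $p\times n$ matrix $\Xi$, let $Q=(\Xi\Xi^\top+s^2I)^{-1}$ and $\tau=\tau(s)=\operatorname{tr}Q$. Gaussian integration by parts in $\mathbb E\langle\Xi,Q\Xi\rangle$ gives
$$p-s^2\mathbb E\tau=\mathbb E\big[(n-p-1)\tau+s^2\tau^2+s^2\operatorname{tr}Q^2\big].$$
In particular,
$$s^2\,\mathbb E\tau^2+(n-p-1)\,\mathbb E\tau\le p.\tag{6}$$

*Upper bound.* Suppose that $a_j\ge\kappa a_i$ for all $j<i$, where $\kappa\ge1$. Let $\Xi$ consist of the first $p=i-1$ rows of $Z$, so that $\Gamma\succeq\kappa^2\Xi^\top\Xi$. Splitting $g$ between the kernel and the row space of $\Xi$ gives $q\le\chi^2_{n-p}/\theta^2+q'$. Given $\Xi$, the term $q'$ is a nonnegative combination of $\chi_1^2$ variables with total weight $\kappa^{-2}\tau(\theta/\kappa)$. By (6) and $\tau(s)\le p/s^2$,
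$$\|\min(1,q')\|_{L^2}\le\sqrt3\,\min\Big\{1,\frac{\sqrt p}{\kappa\theta},\frac p{\theta^2}\Big\}.$$
The minimum on the right integrates to $2\sqrt p\log(e\kappa)/\kappa$. Since $q\mapsto q/(1+q)$ is increasing and subadditive, (4) and Minkowski's inequality give
$$\sqrt{n\rho_i}\le\sqrt{n-i+1}+\frac{4\sqrt3}\pi\sqrt{i-1}\,\frac{\log(e\kappa)}\kappa.\tag{7}$$

*Lower bound.* Suppose instead that $\max_j a_j\le\kappa\min_ja_j$, with $64\le\kappa\le m$. Then $q(\kappa s)\ge\kappa^{-2}q_1(s)$, where $q_1$ is the function $q$ for $A=I$. Take $\Xi=Z$, so that $1/(1+q_1(s))=s^2Q_{ii}$.

By (6), the number $x=s^2\mathbb E\tau$ satisfies $x^2-x\le ms^2$, so $x\le1+s\sqrt m$. For $\sqrt m/\kappa\le s\le\sqrt m/8$, it follows that $\mathbb E[1/(1+q_1)]=x/m\le2s/\sqrt m$. By Markov's inequality, $q_1\ge\sqrt m/(8s)$ with probability at least $1/2$. Hence
$$\sqrt{n\rho_i}\ge\frac{\mathbb EP_{ii}}{a_i}\ge\frac2\pi\int_{\sqrt m/\kappa}^{\sqrt m/8}\frac14\cdot\frac{\sqrt m}{8\kappa^2s}\,\kappa\,ds=\frac{\sqrt m\,\log(\kappa/8)}{16\pi\kappa}.$$
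For $\kappa<64$, Lemma 1 gives $n\rho_i\ge n/(1+\kappa^2)$. For $\kappa>m$, the quantity $m\log^2(e\kappa)/\kappa^2$ is bounded by a constant. In all cases $n\rho_i\ge k$. Since $m\le n<m+k$ and $\log(e\kappa)\le\kappa$, these bounds and (7) give the next lemma.

**Lemma 2 (Sharpness).** *If all the ratios $a_i/a_{i+1}$ tend to infinity, then $n\rho_i\to n-i+1$ for every $i$. Moreover, for every $\kappa\ge1$, up to universal constant factors,*
$$\inf_{\max a\,\le\,\kappa\min a}\ \min_i\rho_i\ \asymp\ \frac kn+\frac{\log^2(e\kappa)}{\kappa^2}.$$

### 3.3 The $\beta>0$ Regime

With momentum, each gradient enters many polar factors, and the exact row energies impose nonlinear constraints that link consecutive steps. We first handle these two effects for a single row. For $y=(y_1,\dots,y_B)\in(\mathbb R^n)^B$, write $\mu_t(y)=(1-\beta)\sum_{s\le t}\beta^{t-s}y_s$.

**Lemma 3 (One Row Seen through Projections).** *Let $\Pi_1,\dots,\Pi_{B-1}$ be fixed orthogonal projections of rank $r$, with $n\ge2r+10$ and $B\ge4$. Let $z\in(\mathbb R^n)^B$ be standard Gaussian, and let*
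$$\mathcal O=\big((\Pi_t\mu_t(z))_{t<B},\ \mu_B(z),\ (\tfrac12\|z_t\|^2)_{t\le B}\big).$$
*Then, for a constant $C$ depending only on $n$ and $\beta$,*
$$\Big\|\mathbb E\Big[\sum_tz_t\,\Big|\,\mathcal O\Big]\Big\|_{L^2}\le\Big(\frac{(2+\beta)\,rB}{1-\beta}+C\Big)^{1/2}+\sqrt{12B}.$$

*Proof.* Let $\mathcal V$ be the space of $y$ with $\Pi_t\mu_t(y)=0$ for all $t<B$ and $\mu_{B-1}(y)=\mu_B(y)=0$. Every such $y$ has $y_B=0$. For $v\in\mathbb R^n$, let $\mathbf v=(v,\dots,v)$.

*Step 1: constant sequences are close to $\mathcal V$.* Put $\ell=\lceil1/(1-\beta)\rceil$, and set $\Pi_t=0$ outside $1\le t<B$. Let $\Pi_{[s]}$ project onto the sum of the ranges of $\Pi_s,\dots,\Pi_{s+\ell-1}$, and let $C_t=\ell^{-1}\sum_{s=t-\ell+1}^t\Pi_{[s]}$. Then
$$\Pi_tC_t=\Pi_t,\qquad\|C_t\|_F^2\le r\ell,\qquad\|C_t-C_{t-1}\|_F^2=\ell^{-2}\|\Pi_{[t]}-\Pi_{[t-\ell]}\|_F^2\le2r/\ell.$$
Define $y\in\mathcal V$ by $\mu_t(y)=(I-C_t)v$ for $1\le t\le B-2$. For $2\le t\le B-2$, we have $v-y_t=(C_t-\beta C_{t-1})v/(1-\beta)$, and
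$$\|C_t-\beta C_{t-1}\|_F^2=\beta\|C_t-C_{t-1}\|_F^2+(1-\beta)\|C_t\|_F^2-\beta(1-\beta)\|C_{t-1}\|_F^2.$$
Sum over $t$ and over an orthonormal basis of vectors $v$, absorbing the boundary terms into $C$. Since $1\le(1-\beta)\ell\le2-\beta$, this gives
$$\sum_v\operatorname{dist}(\mathbf v,\mathcal V)^2\le B\Big(\frac{2\beta r}{\ell(1-\beta)^2}+r\ell\Big)+C\le\frac{(2+\beta)\,rB}{1-\beta}+C.\tag{8}$$

*Step 2: the energies reveal little about $\mathcal V$.* Fix any $y\in\mathcal V$ and a smooth, compactly supported function $\phi$ of $\mathcal O$. Let $\phi_t$ be its derivative in the argument $\frac12\|z_t\|^2$. Moving along $y$ leaves the linear observations unchanged, so integration by parts gives
$$\mathbb E[\phi\,\langle y,z\rangle]=\sum_{t<B}\mathbb E[\phi_t\,\langle y_t,z_t\rangle].$$
Fix $t<B$, and put $d=n-r$, $x=(I-\Pi_t)z_t$ and $u=(I-\Pi_t)z_{t+1}$. Write $x=N+\zeta u/\|u\|$ with $N\perp u$, and let $\nu=\|N\|^2$. The variables $\nu\sim\chi^2_{d-1}$, $\zeta\sim\mathcal N(0,1)$ and $\|u\|^2\sim\chi_d^2$ are independent.

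Consider the vector field that equals $\langle y_t,z_t\rangle\,(N,-\beta N)/\nu$ in the coordinates $(z_t,z_{t+1})$ and zero elsewhere. Among the $\mu_s$ it changes only $\mu_t$, and does so within $\ker\Pi_t$. It preserves $\|z_{t+1}\|$. The derivative of $\phi$ along it is therefore $\phi_t\langle y_t,z_t\rangle$. Direct differentiation gives
$$\operatorname{div}_x\frac N\nu=\frac{d-3}\nu,\qquad\operatorname{div}_u\frac N\nu=-\frac{(d-3)\zeta}{\nu\|u\|}.$$
Since $d\ge11$, the field and its derivatives are integrable, and almost every coordinate line avoids its singular set. A second integration by parts thus gives $\mathbb E[\phi_t\langle y_t,z_t\rangle]=\mathbb E[\phi\,\langle y_t,R_t\rangle]$, where
$$R_t=\psi z_t-\frac N\nu,\qquad\psi=1-\frac{d-3}\nu\Big(1+\frac{\beta\zeta}{\|u\|}\Big).$$
As $\phi$ was arbitrary, $\langle y,z\rangle$ and $\sum_t\langle y_t,R_t\rangle$ have the same conditional expectation given $\mathcal O$.

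We have $\mathbb E\nu^{-1}=1/(d-3)$, $\mathbb E\nu^{-2}=1/((d-3)(d-5))$ and $\mathbb E\|u\|^{-2}=1/(d-2)$. These give
$$\mathbb E\psi^2\le\frac3{d-5},\qquad\mathbb E[\zeta^2\psi^2]\le\frac5{d-5},\qquad\mathbb E\big[\nu(\psi-\nu^{-1})^2\big]\le3+\frac1{d-3}.$$
By symmetry, $R_t$ is centered, and its covariance is block diagonal and scalar on each of $\operatorname{ran}\Pi_t$ and $\ker\Pi_t$. The first scalar is $\mathbb E\psi^2$. The second is the sum of the other two expectations divided by $d$. Both are at most $3/(d-5)$.

The $R_t$ with even $t$ are independent, as are those with odd $t$. Therefore
$$\big\|\mathbb E[\langle y,z\rangle\mid\mathcal O]\big\|_{L^2}^2\le\frac6{d-5}\|y\|^2\le\frac{12}n\|y\|^2.\tag{9}$$
Finally, split each $\mathbf v$ into its projection onto $\mathcal V$, whose squared norm is at most $B$, and a remainder. Apply (9) to the projections and (8) to the remainders, and use the triangle inequality. ∎

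To return to matrices, we use a continuity principle. If $\|F\|\le K$, then
$$\|\mathbb E[F\mid\mathcal Y]\|_{L^2}^2=\sup_{\|\phi\|\le K}\mathbb E\big[2\langle\phi(\mathcal Y),F\rangle-\|\phi(\mathcal Y)\|^2\big].\tag{10}$$
The left side is thus Lipschitz, for the total variation norm, in the measures $\mathbb P(\mathcal Y\in\cdot)$ and $\mathbb E[F\mathbf 1\{\mathcal Y\in\cdot\}]$. The Lipschitz constant depends only on $K$.

*The limiting observation.* Let $m\ge5$, fix $B\ge4$, and take $a_i=\epsilon^{\max(i-5,0)}$. The matrices $\widetilde M_t=A^{-1}M_t$, $0\le t\le B$, have a joint Gaussian density that does not depend on $\epsilon$. Write $\widetilde M_t=L_tO_t$ with $L_t=A^{-1}P_t$. Observing $\mathcal Y$ is equivalent to observing
$$\mathcal Y^\epsilon=\big(\widetilde M_0,\ \widetilde M_B,\ (O_t,\operatorname{diag}L_t)_{0<t<B},\ (\|Z_{t,i}\|^2)_{t,i}\big).$$
The lower triangle of $L$ determines the rest, through $L_{ji}=(a_i/a_j)L_{ij}$ for $j<i$. This relation is polynomial in $\epsilon$. At $\epsilon=0$, the factorization is the polar decomposition of the first five rows, followed by Gram–Schmidt on the others. That factorization is a diffeomorphism on full-rank matrices.

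The implicit function theorem continues it smoothly to small $\epsilon$. For $\epsilon>0$, the continuation is the true factorization, because $AL$ is symmetric with positive leading principal minors. Thus, near almost every point, $\mathcal Y^\epsilon\to\mathcal Y^0$ in $C^1$.

*The map $\mathcal Y^0$ is a submersion almost everywhere.* Use as coordinates $\widetilde M_0$, $\widetilde M_B$, the $O_t$ and the lower triangles of the $L_t$. It suffices to show that, for each $0<t<B$, the strictly lower entries of $L_t$ can move the $2m$ energies at times $t$ and $t+1$ independently. These entries affect no other observation.

A perturbation $\Delta$ of $L_t$ moves those energies by nonzero multiples of
$$\langle\Delta_i,O_tZ_{t,i}\rangle\quad\text{and}\quad\langle\Delta_i,O_tZ_{t+1,i}\rangle.$$
Suppose that $(O_tZ_{t,i},O_tZ_{t+1,i})$ equals $(e_{i+1},e_{i+2})$ for $i\le5$, with indices modulo $5$, and equals $(e_1,e_2)$ for $i>5$. The $2m$ functionals are then distinct free entries of $\Delta$. Some maximal minor is therefore a nonzero polynomial in these vectors. Since $\beta>0$, the vectors have a joint density given $\widetilde M_t$, and the claim follows.

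*Passing to the limit.* For every integrable $\gamma$, the image of the measure with density $\gamma$ under $\mathcal Y^\epsilon$ converges in total variation to its image under $\mathcal Y^0$. The argument is classical (cf. Alexandrova, Bogachev and Pilipenko, 1999). By approximation in $L^1$ and a partition of unity, we may take $\gamma$ continuous and supported near one regular point. Complete $\mathcal Y^0$ to a chart there. The same extra coordinates complete $\mathcal Y^\epsilon$ to charts that converge in $C^1$, and the change-of-variables formula gives convergence of the densities in $L^1$.

Now apply (10), with $F$ the projection of $\sum_tZ_{t,i}$ onto the ball of radius $K$. Letting $\epsilon\to0$ and then $K\to\infty$ shows that $\rho_i^{\beta,B}$ converges to its value for $\mathcal Y^0$.

To bound that value, let $r=n-i+1$, and suppose that $n\ge2r+10$, which forces $i>5$. Reveal all other rows of all the $\widetilde M_t$, which can only increase (2). Let $\Pi_t$ project onto the orthogonal complement of the first $i-1$ rows of $\widetilde M_t$. Then $L_{t,ii}O_{t,i}=\Pi_t\widetilde M_{t,i}$, and the later Gram–Schmidt steps depend on row $i$ only through this vector.

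Lemma 3 therefore applies conditionally on the other rows and on $\widetilde M_0$. Since $2+\beta<3$, taking $B$ large and then $\epsilon$ small gives the bound below. When $n<2r+10$, that bound exceeds $1$ and holds trivially.

**Lemma 4 (Retained Information with Momentum).** *Let $0<\beta<1$ and $5\le m\le n$. There are a block length $B$ and noise levels $A$ such that, for every $i$,*
$$\rho_i^{\beta,B}\le\frac3n\Big(\sqrt{\frac{n-i+1}{1-\beta}}+2\Big)^2\le\frac{27\,(n-i+1)}{(1-\beta)\,n}.$$

**Summary.** Without momentum, every row keeps at least $k$ of its $n$ units of information per step, and the quietest row may keep arbitrarily little more. With momentum, it may keep only $O(k/(1-\beta))$ units, even when all row energies are known exactly.

## 4 Optimal Geometry-Aligned Scaling

In this section, we show that a diagonal scaling can use all of the information in (3).

**Algorithm 1** (no momentum)

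1. Set $W_1=0$ and $\eta_t=t^{-2/3}$.
2. For $t=1,\dots,T$:
   - Compute the polar factor $O_t$ of $G_t$.
   - Set $s_{t,i}=\langle G_{t,i},O_{t,i}\rangle$.
   - Obtain $W_{t+1}$ by projecting each row of $W_t-\eta_t\operatorname{Diag}(s_t)O_t$ onto the ball of radius $2$.
3. Output $\widehat W_T=T^{-1}\sum_{t\le T}W_t$.

We call the same procedure with $s_{t,i}=1$ *averaged Muon*. Neither version needs to know $h$ or $A$.

### 4.1 Formal Justification

We analyze both versions together. Let $U_i=s_iO_i$, and let $b_i(X)=\mathbb EU_i$ when $G=A(X+Z)$. The projection keeps $X_t$ in a fixed compact set, on which all moments of $U_i$ are bounded. The constants below are uniform in $W^\star\in\mathcal W$.

We first show that each row contracts. Condition on the other rows of $G$, and work in an eigenbasis of $\Gamma$, where $X_i$ has coordinates $x_l$ with $|x_l|\le K$. By (4), the coordinate $U_{il}$ equals $g_l$ times a positive function of $(|g_1|,\dots,|g_n|)$. Given these absolute values, the sign of $g_l$ has mean $\tanh(x_l|g_l|)$. Hence
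$$\langle X_i,b_i(X)\rangle=\mathbb E\sum_l|U_{il}|\,x_l\tanh(x_l|g_l|)\ge\|X_i\|^2\,\mathbb E\min_l\frac{|U_{il}|\tanh(K|g_l|)}K\ge c\|X_i\|^2.$$
The last expectation is positive, and it is lower semicontinuous in $X$ by Fatou's lemma applied to the density of $G$. So $c>0$ can be chosen uniformly on the compact set.

Put $v_t=\|X_{t,i}\|^2$ and $\gamma_t=\eta_th_i/a_i$. Projection is nonexpansive, so $v_{t+1}\le v_t-2\gamma_t\langle X_{t,i},U_{t,i}\rangle+\gamma_t^2\|U_{t,i}\|^2$. Squaring and using Young's inequality gives
$$\mathbb Ev_{t+1}^2\le(1-4c\gamma_t)\mathbb Ev_t^2+C\gamma_t^2\mathbb Ev_t+C\gamma_t^4\le(1-2c\gamma_t)\mathbb Ev_t^2+C'\gamma_t^3.$$
By induction, $\mathbb E\|X_t\|_F^4=O(\eta_t^2)$.

Next, $b_i(X)=\mathbb E_0[U_ie^{\langle X,Z\rangle-\|X\|_F^2/2}]$ is smooth, where $\mathbb E_0$ refers to $G=AZ$. Under $\mathbb E_0$, the factors $P$ and $O$ are independent, $\mathbb E_0O_i=0$ and $\mathbb E_0[O_iO_j^\top]=\delta_{ij}I/n$. Sign symmetry gives $\mathbb E_0[s_iP_{ij}]=0$ for $j\ne i$. Therefore
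$$b_i(X)=\alpha_iX_i+O(\|X\|_F^2),\qquad\alpha_i=\frac{\mathbb E_0[s_iP_{ii}]}{na_i}.$$

The projection acts only if $\|W_{t,i}-W_i^\star\|+\eta_t\|U_{t,i}\|>1$. It thus moves row $i$ by at most $\eta_t\|U_{t,i}\|\,(\|W_{t,i}-W_i^\star\|+\eta_t\|U_{t,i}\|)^2$. With the martingale differences $\xi_t=U_{t,i}-b_i(X_t)$, we can write
$$\alpha_iX_{t,i}=\frac{X_{t,i}-X_{t+1,i}}{\gamma_t}-\xi_t+r_t,\qquad\|r_t\|_{L^2}=O(\eta_t).$$
Sum over $t\le T$. The first term contributes $O(T^{1/3})$ in $L^2$ by summation by parts, and so do the remainders. Since $\mathbb E\|\xi_t\|^2\to\mathbb E_0s_i^2$, we get
$$\frac1T\,\mathbb E\Big\|\sum_{t\le T}X_{t,i}\Big\|^2\to\frac{\mathbb E_0s_i^2}{\alpha_i^2}.$$
This limit is $n/\rho_i$ for $s_i=P_{ii}$ and $n/\bar\rho_i$ for $s_i=1$. Multiplying by $a_i^2/(2h_iV)$ and summing over the rows gives the following.

**Lemma 5 (Attainment).** *On problem (1), Algorithm 1 has price $\sum_iw_i/\rho_i$, and averaged Muon has price $\sum_iw_i/\bar\rho_i$. Both satisfy $\sup_{W^\star}\mathbb Ef(W_t)\to0$.*

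### 4.2 Two Ways to Avoid the Loss

Suppose that we feed $DG_t$ to Algorithm 1, for a fixed positive diagonal matrix $D$. The proof above is unchanged, except that $\rho_i$ is computed from $DA$. For $D=A^{-1}$, Lemma 1 gives $n\rho_i\ge n-(m-1)/2$, so
$$\operatorname{price}\le\frac{2n}{2n-m+1}<2.\tag{11}$$
This $D$ is proportional to the inverse root of the mean row energy at the optimum, which is the statistic that DGA-Muon estimates. The update also still has orthogonal rows.

Alternatively, we can run Algorithm 1 separately on two halves of the rows. By Lemma 1, the price is then at most $n/(n-\lceil m/2\rceil+1)<2$, with no knowledge of $A$. Both procedures leave the decoupled class, because they orthogonalize a different matrix.

## 5 Theoretical Analysis

In this section, we turn the estimates of Section 3 into lower bounds for arbitrary optimizers.

**Assumptions.**

- **(A1)** The objective and noise are given by (1).
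- **(A2)** The optimizer is decoupled, with exact orthogonalization and fixed $\beta\in[0,1)$.
- **(A3)** Its average excess loss vanishes: $\sup_{W^\star\in\mathcal W}T^{-1}\sum_{t\le T}\mathbb Ef(W_t)\to0$.

Draw $W^\star$ from a smooth density $\varpi$ supported in $\mathcal W$ with finite Fisher information. Projecting the output onto $\mathcal W$ cannot increase its loss, so we may take it to be bounded. Given the internal randomness, the joint log-density of $(W^\star,G_1,\dots,G_T)$ has gradient
$$\Psi_i=\nabla_i\log\varpi(W^\star)-\frac{h_i}{a_i}\sum_{t\le T}Z_{t,i}$$
with respect to $W_i^\star$. Integration by parts gives $\mathbb E\langle\widehat W_{T,i}-W_i^\star,\Psi_i\rangle=n$. Hence, for any $\sigma$-field $\mathcal G$ that determines $W^\star$ and the output,
$$n\le\|\widehat W_{T,i}-W_i^\star\|_{L^2}\Big(O(1)+\frac{h_i}{a_i}\Big\|\mathbb E\Big[\sum_{t\le T}Z_{t,i}\,\Big|\,\mathcal G\Big]\Big\|_{L^2}\Big).\tag{12}$$
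The last norm is at most $\sqrt{nT}$. So every optimizer, decoupled or not, has price at least $1$.

We now bound this norm under (A2) and (A3). Fix $B$, and cut time into $J=\lfloor T/B\rfloor$ blocks. Let $S_j$ be the sum of $Z_{t,i}$ over block $j$, and let $\mathcal Y_j$ be the observation of that block, as in (2). Let $\mathcal G_j$ be generated by $W^\star$, the internal randomness and $\mathcal Y_1,\dots,\mathcal Y_j$. Let $\mathcal G$ be generated by $\mathcal G_J$ and the remaining observations $Y_t$.

Everything observed after block $j$ is a function of $\mathcal G_j$ and fresh noise. Hence $\mathbb E[S_j\mid\mathcal G]=\mathbb E[S_j\mid\mathcal G_j]$. These vectors are martingale differences, since $\mathbb E[S_j\mid\mathcal G_{j-1}]=0$. The last norm in (12) is therefore
$$\Big(\sum_{j\le J}\|\mathbb E[S_j\mid\mathcal G_j]\|_{L^2}^2\Big)^{1/2}+O(1).$$

We compare each block with the experiment of Section 3 in three steps. Recall that (A3) gives $T^{-1}\sum_t\mathbb E\|X_t\|_F^2\to0$.

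1. Replace $S_j$ by $F_j$, the projection of the block sum $\sum_tG_{t,i}/a_i$ onto the ball of radius $K$. The $L^2$ error is at most $\delta_K+\sum_t\|X_{t,i}\|_{L^2}$, where $\delta_K\to0$ as $K\to\infty$.

2. Keep the law of $\mathcal G_{j-1}$, and replace the gradients in the block by independent pure noise. By the chain rule, the relative entropy of the true law with respect to the new one is $\frac12\sum_t\mathbb E\|X_t\|_F^2$, summed over the block. By Pinsker's inequality, the total variation distance tends to zero on average over $j$. Under the new law, the past affects the block only through its initial momentum, so $\mathbb E[F_j\mid\mathcal G_j]=\mathbb E[F_j\mid\mathcal Y_j]$.

3. Replace the law of the initial momentum by the stationary law. Let $\bar M_t$ be the stationary pure-noise momentum driven by the same $Z_t$. For $t\ge1$,
$$M_t-\bar M_t=(1-\beta)\sum_{s=1}^t\beta^{t-s}AX_s-\beta^t\bar M_0.$$
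Given the past, $M_t$ and $\bar M_t$ are Gaussian with the same fixed nondegenerate covariance. Their laws are thus within $O(\mathbb E\|M_t-\bar M_t\|_F)$ in total variation, which also tends to zero on average over the blocks.

Apply (10) to the last two replacements, and then undo the truncation. Letting $T\to\infty$ and then $K\to\infty$ gives
$$\frac1J\sum_{j\le J}\|\mathbb E[S_j\mid\mathcal G_j]\|_{L^2}^2\to nB\rho_i^{\beta,B}.$$
By (12), $\liminf_TT\,\mathbb E\|\widehat W_{T,i}-W_i^\star\|^2\ge na_i^2/(h_i^2\rho_i^{\beta,B})$. The supremum over $W^\star$ dominates the average over $\varpi$, so summing over the rows yields the following.

**Lemma 6 (Information Lower Bound).** *Under (A1)–(A3), $\operatorname{price}\ge\sum_iw_i/\rho_i^{\beta,B}$ for every $B\ge1$.*

For $\beta=0$, this matches Lemma 5. It remains to find the worst noise levels. Fix shares $w_1\le\dots\le w_m$, so that $h_i\propto a_i^2/w_i$ as $A$ varies, and put
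$$\Lambda(w)=\sum_{i=1}^m\frac{n\,w_i}{n-i+1}.$$
Take independent exponential variables $E_i$ with rates $a_i^2$, and let $\sigma_i=\#\{j:E_j>E_i\}$. Then $\sigma$ is a random permutation of $0,\dots,m-1$. Since $\mathbb P(E_j>E_i)=a_i^2/(a_i^2+a_j^2)$, Lemma 1 says that $n\rho_i\ge k+\mathbb E\sigma_i$. Jensen's inequality and the rearrangement inequality give
$$\sum_i\frac{w_i}{\rho_i}\le\mathbb E\sum_i\frac{n\,w_i}{k+\sigma_i}\le\Lambda(w).$$
Lemma 2 shows that separated noise levels approach equality. Also, for fixed $A$, the supremum of $\sum_iw_i/\rho_i$ over the curvatures is $1/\min_i\rho_i$. Combining these facts with (5) and Lemmas 2, 5 and 6, we arrive at our main result.

**Theorem 1 (The Exact Price of Decoupling).** *Let $\beta=0$, and let $\mathcal P$ be the smallest price of an optimizer satisfying (A2) and (A3) on problem (1).*

1. *We have $\mathcal P=\sum_iw_i/\rho_i$, with $\rho_i$ as in (3), and Algorithm 1 attains it.*
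2. *Averaged Muon has price at most $\big(1+\frac\pi{2(n-m+1)}\big)\mathcal P$.*
3. *Over all problems with shares $w_1\le\dots\le w_m$, the supremum of $\mathcal P$ is $\Lambda(w)$. In particular, with $H_j=\sum_{l=1}^j1/l$,*
$$\sup_{h,A}\mathcal P=\frac n{n-m+1},\qquad\sup_{h_i\propto a_i^2}\mathcal P=\frac nm\,(H_n-H_{n-m}).$$
4. *Over all problems with $\max_ia_i\le\kappa\min_ia_i$, up to universal constant factors,*
$$\sup\mathcal P\asymp\min\Big\{\frac n{n-m+1},\ \frac{\kappa^2}{\log^2(e\kappa)}\Big\}.$$

Lemmas 4 and 6 give the corresponding lower bound with momentum.

**Theorem 2 (Fixed Momentum).** *Let $0<\beta<1$ and $5\le m\le n$. There are noise levels $A$, depending only on $m$, $n$ and $\beta$, such that for all curvatures, every optimizer satisfying (A2) and (A3) on problem (1) has*
$$\operatorname{price}\ \ge\ \sum_{i=1}^m\frac{n\,w_i}{3\big(\sqrt{(n-i+1)/(1-\beta)}+2\big)^2}\ \ge\ \frac{1-\beta}{27}\sum_{i=1}^m\frac{n\,w_i}{n-i+1}.$$
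*The supremum of the right side over the curvatures is $\dfrac{(1-\beta)\,n}{27\,(n-m+1)}$.*

On square matrices with fixed momentum, therefore, no choice of scaling factors in this class avoids a worst-case price of order $n$, while scaling before orthogonalization achieves (11). For the last iterate of DGA-Muon with any fixed step-size sequence, (A3) can be dropped if the price is defined with $\limsup$. Each of its steps is bounded, so a finite price already implies (A3).

A large price requires unequal curvatures. Let $\bar a^2$ be the mean of the $a_j^2$. Lemma 1 and Jensen's inequality give $\rho_i\ge a_i^2/(a_i^2+\bar a^2)$, so $\sum_ia_i^2/\rho_i\le2\sum_ia_i^2$ and $\mathcal P\le2h_{\max}/h_{\min}$. The same inequality shows that the squared gradient norm of Algorithm 1 is asymptotically within a factor $2$ of the full-gradient benchmark. The obstruction appears in the loss but is hidden from a stationarity analysis.

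Our results concern the limit $T\to\infty$ with exact polar factors. They do not cover transient speedups, finite Newton–Schulz iterations, or optimizers that violate (A3). The model satisfies the smoothness and variance assumptions of Zhang and Yu, but not their bounded-gradient assumption. For Theorem 2, we neither quantify the required noise ratios nor prove a matching upper bound.

## 6 Numerical Illustration

We evaluate Theorem 1 on three common layer shapes. The entries are rounded values of the formulas; we ran no training experiments.

| Shape | Worst-case price | Worst case with $h_i\propto a_i^2$ | Bound on the gain over averaged Muon |
|---|---|---|---|
| $1536\times1536$ | 1536 | 7.91 | 2.58 |
| $1536\times6144$ | 1.33 | 1.15 | 1.0004 |
| $128\times1536$ | 1.09 | 1.04 | 1.0012 |

For the square shape, (7) shows that a noise ratio of $100$ already allows a price above $44$ for suitable curvatures. With $\beta=0.95$ and unrestricted noise ratios, Theorem 2 gives a worst-case price above $12$.
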